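# Minimax Identification of Arbitrary Linear Systems with Heavy-Tailed Noise through Frequency Reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a linear dynamical system from one trajectory is well understood for stable systems and light-tailed noise. For general unstable systems least squares is inconsistent, and the accuracy achievable under heavy tails has been unknown. We determine it. Consider martingale noise with known covariance and $q$-th moment at most $\sigma^q$, where $2<q\le4$. Over all matrices of bounded norm, the minimax error from $T$ steps at confidence $1-\delta$ is of order $\min\{1,\sigma^2(\log(1/\delta)/T)^{1-2/q}\}$, with no logarithmic gap. Four moments are therefore necessary and sufficient for the rate $T^{-1/2}$. For sub-Gaussian martingale noise in dimension $d$, we obtain the optimal rate $\sqrt{(d+\log(1/\delta))/T}$ from a trajectory of length nearly linear in $d$. The main tool is a self-normalised bound without a log-determinant, proved by reweighting the frequencies of the trajectory.

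## 1 Introduction

Linear system identification asks for the matrix $A\in\mathbb R^{d\times d}$ in

$$x_t=Ax_{t-1}+w_t,\qquad t=1,\dots,T,\tag{1}$$

given one trajectory $x_0,\dots,x_T$. It is a basic model of learning from dependent data and the first step of model-based control. Its asymptotic theory goes back to Mann and Wald (1943) and Lai and Wei (1983). Tsiamis et al. (2022) survey the finite-sample theory.

That theory mostly concerns least squares, which is now well understood for stable systems (Simchowitz et al., 2018; Jedra and Proutiere, 2020; Zhou and Tu, 2026). Unstable systems are harder. Least squares is inconsistent even for $A=1.1\,I_2$ with Gaussian noise (Nielsen, 2008; Phillips and Magdalinos, 2013; Sarkar and Rakhlin, 2019).

This leaves the following problem open. *How accurately can an arbitrary linear system be identified from one trajectory, when the noise is only assumed to be an isotropic martingale difference sequence with a few moments?* We begin with the reasons why the standard argument does not answer it.

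### 1.1 Understanding identification bounds: the least-squares route

#### 1.1.1 Two estimates on the Gram matrix

Let $V=\sum_t x_{t-1}x_{t-1}^\top$ and $M=\sum_t x_{t-1}w_t^\top$. The least-squares error is $M^\top V^{-1}$, and it is controlled by two estimates. One is a lower bound on the smallest eigenvalue of $V$. The other is the self-normalised inequality of Abbasi-Yadkori et al. (2011), which for sub-Gaussian noise gives

$$\|(I+V)^{-1/2}M\|^2\lesssim d+\log\det(I+V)+\log(1/\delta).$$

#### 1.1.2 From these estimates to error bounds

The log-determinant can be of order $d^2\log T$ for a Jordan block on the unit circle, and it is linear in $T$ for an explosive system. Existing guarantees rely on some of the following assumptions.

- **No explosion.** Simchowitz et al. (2018) require spectral radius at most one. The single-trajectory bounds of Hu and Li (2026), for likelihood and score-matching estimators, require stability.
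- **Regularity.** Faradonbeh et al. (2018) and Sarkar and Rakhlin (2019) allow explosive eigenvalues of geometric multiplicity one. Their constants depend on the Jordan decomposition of $A$.
- **Light tails.** Most results assume sub-Gaussian noise. The last two works also consider heavier tails, still for regular systems. Kanakeri and Mitra (2025) need only four moments, but use many independent trajectories.

This raises three questions.

**Can regularity be dropped?** It can in special cases. Phillips and Magdalinos (2013) use instrumental variables for a common explosive root, and Chatzikiriakos and Iannelli (2024) treat a finite list of candidate systems. We know of no published guarantee that is uniform over all matrices of bounded norm.

**Can we condition on the future?** For Gaussian autoregressions, one can regress an observation on both of its neighbours and then treat the design as fixed (Ogawara, 1951; Dufour and Torrès, 2000). Our estimator is of this two-sided kind, but the conditioning argument is specific to Gaussian noise. For example, if $d=1$, $A=3$ and $w_t=\pm1$, the neighbours of a state determine it exactly.

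**Do heavy tails change the rate?** When $\|A\|\le1$, any moment above the second gives the rate $T^{-1/2}$ up to a logarithm (Appendix B). We show that this fails once $\|A\|$ may exceed one.

### 1.2 What is new in our approach

We keep the design random and study it in the Fourier domain. There the initial and final states, however large, affect the column space only through a fixed subspace of dimension at most $d$. The rest is a filtered copy of the noise, whose size can vary enormously across frequencies. The first lemma flattens it while modifying few frequencies.

**Lemma 1.1 (Reweighting).** *Let $\Gamma_1,\dots,\Gamma_n$ be positive semidefinite $p\times p$ matrices and let $\tau,\epsilon>0$. There are weights $\pi_k\in(0,1]$ such that, with $\Gamma=\epsilon I+\sum_k\pi_k\Gamma_k$,*

$$\pi_k\operatorname{Tr}(\Gamma^{-1}\Gamma_k)\le\tau\ \text{ for all }k,\qquad \#\{k:\pi_k<1\}\le p/\tau .$$

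*Proof.* The function $\log\det(\epsilon I+\sum_k\pi_k\Gamma_k)-\tau\sum_k\log\pi_k$ tends to infinity when a weight tends to zero, so it has a minimiser on $(0,1]^n$. First-order optimality gives $\pi_k\operatorname{Tr}(\Gamma^{-1}\Gamma_k)\le\tau$, with equality if $\pi_k<1$. These numbers sum to at most $p$. ∎

This is a regularised matrix version of the leverage-score reweighting of Cohen et al. (2015). We use it only in the analysis.

**How do we control the reweighted design?** Fourier coefficients of non-Gaussian noise are dependent. We therefore return to the time domain, where the fluctuations are matrix martingales.

**Lemma 1.2.** *Let $D_1,\dots,D_n$ be square-integrable martingale differences in $\mathbb C^{d_1\times d_2}$ and let $v,\varrho,x>0$. Outside an event of probability at most $(d_1+d_2)e^{-x}$, the conditions*

$$\Big\|\sum_i\mathbb E_{i-1}D_iD_i^*\Big\|\vee\Big\|\sum_i\mathbb E_{i-1}D_i^*D_i\Big\|\le v^2,\qquad\max_i\|D_i\|\le\varrho$$

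*imply $\max_j\|\sum_{i\le j}D_i\|\le2v\sqrt x+\varrho x$.*

*Proof.* Let $H_i=\begin{pmatrix}0&D_i\\D_i^*&0\end{pmatrix}$, $\psi(u)=\log(1+u+u^2)$ and $\lambda=\min\{\sqrt x/v,1/\varrho\}$. Define

$$\Phi_j=\operatorname{Tr}\exp\Big(\sum_{i\le j}\big[\psi(\lambda H_i)-\lambda^2\mathbb E_{i-1}H_i^2\big]\Big).$$

We have $\log\mathbb E_{i-1}e^{\psi(\lambda H_i)}=\log(I+\lambda^2\mathbb E_{i-1}H_i^2)\preceq\lambda^2\mathbb E_{i-1}H_i^2$. By Lieb's theorem and Jensen's inequality, $(\Phi_j)$ is a supermartingale with $\Phi_0=d_1+d_2$. Ville's inequality gives $\max_j\Phi_j\le e^x$ outside an event of the stated probability.

Since $\psi(u)\ge u$ for $u\le1$, the conditions imply $\Phi_j\ge\exp(\lambda\|\sum_{i\le j}D_i\|-\lambda^2v^2)$. Hence $\|\sum_{i\le j}D_i\|\le\lambda v^2+x/\lambda\le2v\sqrt x+\varrho x$. ∎

This is the argument of Tropp (2011), with an influence function as in Catoni (2012) and Minsker (2018). Exponential supermartingales that need only conditional variances appear in Bercu and Touati (2008), and are combined with Ville's inequality in Haddouche and Guedj (2023).

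### 1.3 Contributions and outline

Our upper bounds assume nothing about the eigenvalues or the Jordan structure of $A$, nor about the size of $x_0$. There are two main contributions.

- We reduce identification to the concentration of the empirical covariance of the noise, under conditional second moments alone (Section 2). This gives the optimal rate for sub-Gaussian martingale noise (Section 2.3).
- We determine the minimax rate under a $q$-th moment bound with $2<q\le4$, jointly in $T$, $\delta$, $\sigma$ and $d$ (Section 3).

Section 4 derives a central limit theorem that is uniform in the eigenvalues. Appendix A states the results we quote, Appendix B treats $\|A\|\le1$ for comparison, and Appendix C contains the deferred proofs.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $C$ and $c$ are positive absolute constants, and $\ell=\log(eT/\delta)$.

## 2 An identification bound for martingale noise

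### 2.1 Main result

**Framework.** Let $(\mathcal F_t)$ be a filtration, with $x_0$ measurable for $\mathcal F_0$ and $w_t$ measurable for $\mathcal F_t$. We assume

$$\mathbb E[w_t\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[w_tw_t^\top\mid\mathcal F_{t-1}]=I_d.\tag{M}$$

Any known invertible covariance reduces to this case by whitening. Section 3 shows that knowledge of the covariance is necessary.

**Definitions.** Cut the trajectory into $n=\lfloor T/3\rfloor$ blocks and set $p=3d$. Define the column vectors

$$y_i=x_{3i},\qquad z_i=(x_{3i-2},x_{3i-1})\in\mathbb R^{2d},\qquad\omega_i=(w_{3i-2},w_{3i-1},w_{3i})\in\mathbb R^p .$$

Let $Y,Z\in\mathbb R^{n\times2d}$ have rows $(y_{i-1},y_i)^\top$ and $z_i^\top$. Let $\Pi$ be the orthogonal projector onto the column space of $Y$. Our estimator is

$$S=\frac1nZ^\top(I-\Pi)Z,\qquad\widehat A=-[S^{-1}]_{21},$$

where $[\cdot]_{21}$ is the lower-left $d\times d$ block, and $\widehat A=0$ if $S$ is singular. Thus we regress the inner states of each block on its endpoints and invert the residual covariance. This takes $O(Td^2)$ exact arithmetic operations.

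For the analysis, define

$$\widehat\Sigma=\frac1n\sum_i\omega_i\omega_i^\top,\qquad\Delta=\|\widehat\Sigma-I\|,\qquad L=\begin{pmatrix}I&0\\-A&I\\0&-A\end{pmatrix},\qquad A^\circ=-[L^\top\widehat\Sigma^{-1}L]_{21}.$$

Note that $A=-[L^\top L]_{21}$ and $\|L\|\le1+\|A\|$.

**Main result.** The estimator is close to $A^\circ$, which depends on the noise only through $\widehat\Sigma$.

**Theorem 2.1.** *Assume (M) and let $\delta\in(0,1)$. Make either of the following choices:*

*(a) $\kappa=d^2/\delta$ and $\mathcal E=\{\Delta\le1/4\}$;*

*(b) $\kappa=b\ell^3$ and $\mathcal E=\{\Delta\le1/4\}\cap\{\max_i\|\omega_i\|^2\le b\}$, for a fixed $b\ge d$.*

*Suppose $T\ge C\kappa$. For every $A$ and $x_0$, outside an event of probability at most $\delta$, we have on $\mathcal E$*

$$\|\widehat A-A^\circ\|\le C(1+\|A\|)^2\frac\kappa T,\qquad\|\widehat A-A\|\le C(1+\|A\|)^2\Big(\Delta+\frac\kappa T\Big).$$

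**Analysis of the bound.** The event $\mathcal E$ and the leading term $\Delta$ involve only the noise. The dependence between the states costs a term of order $1/T$, whatever the spectrum of $A$. Choice (a) has no logarithm and gives the exact heavy-tailed rate. Choice (b) replaces $d^2$ by the largest squared norm of the noise, which is about $d$ for light tails.

**Comparison with literature.** The closest finite-sample result is Theorem 2 of Sarkar and Rakhlin (2019). It assumes a regular matrix and i.i.d. isotropic sub-Gaussian noise, with independent coordinates of bounded density. Theorem 2.1 needs none of regularity, independence, a density or higher moments, and it depends on $A$ only through $\|A\|$. On regular systems with no stable mode, least squares can be faster than our bound, which is a uniform one.

### 2.2 Proof of Theorem 2.1

The $\omega_i$ are martingale differences for $(\mathcal F_{3i})$, with conditional covariance $I_p$. The condition on $T$ ensures $p\le n$. In Steps 1 to 3 we work on $\{\Delta\le1/4\}$.

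**Step 1: reduction to a projection.** Since $L$ is injective, $\Omega=L^\top\widehat\Sigma^{-1}L$ is positive definite. Also $\|\Omega\|\le\frac43(1+\|A\|)^2$. The matrix $U=\Omega^{-1/2}L^\top\widehat\Sigma^{-1}$ satisfies

$$U\widehat\Sigma U^\top=I,\qquad\|U\|^2\le\tfrac43,\qquad UL=\Omega^{1/2},\qquad\widehat\Sigma U^\top=L\Omega^{-1/2}.\tag{2}$$

Let $\Xi$ have rows $(U\omega_i)^\top$, so that $\Xi^\top\Xi=nI$. By (1),

$$\omega_i=Lz_i+(-Ay_{i-1},\,0,\,y_i).$$

Hence the columns of $\Xi-Z\Omega^{1/2}$ lie in the column space of $Y$, and

$$\Omega^{1/2}S\,\Omega^{1/2}=I-\tfrac1n\Xi^\top\Pi\,\Xi .$$

If $\|\Pi\Xi\|^2\le n/2$, then $S$ is invertible and $\|S^{-1}-\Omega\|\le2\|\Omega\|\,\|\Pi\Xi\|^2/n$. Moreover $\|A^\circ-A\|\le\frac43(1+\|A\|)^2\Delta$. It therefore suffices to prove the self-normalised bound

$$\mathbb P\big(\mathcal E\cap\{\|\Pi\Xi\|^2>C\kappa\}\big)\le\delta.\tag{3}$$

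**Step 2: the design in the Fourier domain.** Put $B=A^3$ and $\Theta=(A^2\ \ A\ \ I)$. Then

$$y_i=By_{i-1}+\Theta\omega_i,\qquad\Theta L=0.$$

Fix a complex number $\theta$ of modulus one that is not an eigenvalue of $B^n$, and let $\zeta_1,\dots,\zeta_n$ be its $n$-th roots. The transform $\tilde u_k=n^{-1/2}\sum_{i=1}^n\zeta_k^{-i}u_i$ is unitary.

Write $y_i^-=y_{i-1}$ and $\xi=n^{-1/2}(y_0-\theta^{-1}y_n)$. Shifting the summation index gives $\zeta_k\tilde y^-_k=\tilde y_k+\xi$, so

$$\tilde y^-_k=(\zeta_kI-B)^{-1}(\Theta\tilde\omega_k+\xi).$$

Define

$$h_k=\frac{(1,\zeta_k,\dots,\zeta_k^{d-1})^\top}{\det(\zeta_kI-B)},\qquad g_k=\begin{pmatrix}(\zeta_kI-B)^{-1}\Theta\\ \Theta\end{pmatrix},\qquad m_k=\begin{pmatrix}h_k\\g_k\tilde\omega_k\end{pmatrix}\in\mathbb C^p .$$

Both $h_k$ and $g_k$ are deterministic, and $g_kL=0$.

By Cramer's rule, each coordinate of $(\zeta_kI-B)^{-1}\xi$ is a linear combination of the entries of $h_k$, with coefficients independent of $k$. Also, $Y$ has the same column space as the matrix with rows $(y_{i-1},\Theta\omega_i)^\top$. So every vector in this space has transform $(v^*m_k)_k$ for some $v\in\mathbb C^p$.

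For $\epsilon>0$, let

$$\Lambda_\epsilon=\sup_{v\ne0}\frac{\big\|\sum_k(v^*m_k)\,\tilde\omega_k^*U^\top\big\|^2}{\sum_k|v^*m_k|^2+\epsilon\|v\|^2}.$$

As $\epsilon\downarrow0$, $\Lambda_\epsilon$ increases to a limit, which is at least $\|\Pi\Xi\|^2$ by Parseval's identity. Thus (3) follows if, for each fixed $\epsilon$,

$$\mathbb P\big(\mathcal E\cap\{\Lambda_\epsilon>C\kappa\}\big)\le\delta.\tag{4}$$

**Step 3: reweighting.** Apply Lemma 1.1 to $\Gamma_k=\operatorname{diag}(h_kh_k^*,g_kg_k^*)$, with $\tau\le1$ to be chosen. Let $J=\{k:\pi_k=1\}$ and

$$f_k=\sqrt{\pi_k}\,\Gamma^{-1/2}\begin{pmatrix}h_k\\0\end{pmatrix},\qquad F_k=\sqrt{\pi_k}\,\Gamma^{-1/2}\begin{pmatrix}0\\g_k\end{pmatrix}.$$

These objects are deterministic, and

$$\sum_k(f_kf_k^*+F_kF_k^*)=I-\epsilon\Gamma^{-1},\quad\|f_k\|^2+\|F_k\|_F^2\le\tau,\quad F_kL=0,\quad|J^c|\le\frac p\tau.\tag{5}$$

In particular, $\sum_k(\|f_k\|^2+\|F_k\|_F^2)\le p$.

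The diagonal part of $\tilde\omega_k\tilde\omega_k^*$ equals $\widehat\Sigma$ at every frequency:

$$\tilde\omega_k\tilde\omega_k^*=\widehat\Sigma+O_k,\qquad O_k=\frac1n\sum_{i\ne j}\zeta_k^{\,j-i}\omega_i\omega_j^\top .$$

With $e_k$ the standard basis vectors, define

$$N_1=\sum_kF_k\tilde\omega_kf_k^*,\qquad N_2=\sum_{k\in J}\tilde\omega_kf_k^*,\qquad N_3=\sum_{k\notin J}\tilde\omega_ke_k^\top,$$

$$Q_1=\sum_kF_kO_kF_k^*,\qquad Q_2=\sum_{k\in J}F_kO_k .$$

We claim that

$$\|Q_1\|+2\|N_1\|\le\tfrac14\quad\Longrightarrow\quad\Lambda_\epsilon\le3\big(\|Q_2\|+\|N_2\|+\|N_3\|\big)^2.\tag{6}$$

To see this, put $a_k=f_k+F_k\tilde\omega_k=\sqrt{\pi_k}\,\Gamma^{-1/2}m_k$. By (5) and the hypothesis of (6),

$$\sum_ka_ka_k^*+\epsilon\Gamma^{-1}=I+\sum_kF_k(\widehat\Sigma-I)F_k^*+Q_1+N_1+N_1^*\succeq\tfrac12I .$$

Fix $v$ and write $s_k=v^*m_k$. Evaluating this inequality at $\Gamma^{1/2}v$ and using $\pi_k\le1$ gives

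$$\|\Gamma^{1/2}v\|^2\le2(\|s\|^2+\epsilon\|v\|^2).\tag{7}$$

Next, $F_k\widehat\Sigma U^\top=F_kL\Omega^{-1/2}=0$ by (2) and (5). Therefore

$$\sum_{k\in J}s_k\tilde\omega_k^*U^\top=v^*\Gamma^{1/2}\sum_{k\in J}a_k\tilde\omega_k^*U^\top=v^*\Gamma^{1/2}(N_2^*+Q_2)U^\top .$$

The corresponding sum over $k\notin J$ has norm at most $\|s\|\,\|N_3\|\,\|U\|$. Together with (7) and $\|U\|^2\le4/3$, this proves (6).

**Step 4: linear and quadratic forms in the noise.** The next lemma is proved in Appendix C.1.

**Lemma 2.2.** *Let $p\le n$. Let $G_k,H_k\in\mathbb C^{p\times p}$ be deterministic, and let $c_k$ be deterministic vectors of a common dimension at most $n$, with $\sum_kc_kc_k^*\preceq I$. Set $N=\sum_kG_k\tilde\omega_kc_k^*$ and $Q=\sum_kG_kO_kH_k^*$.*

*(i) We have*

$$\mathbb E\|N\|_F^2=\sum_k\|G_k\|_F^2\|c_k\|^2,\qquad\mathbb E\|Q\|_F^2\le4\sum_k\|G_k\|_F^2\|H_k\|_F^2 .$$

*(ii) Let $\alpha$ bound both $\|\sum_kG_kG_k^*\|^{1/2}$ and $\max_k\|G_k\|_F$, and let $\beta$ do the same for $(H_k)$. Let $\mu\ge\max_k\|G_k\|_F\|H_k\|_F$ and*

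$$v_N^2\ge\Big\|\sum_k\|c_k\|^2G_kG_k^*\Big\|\vee\Big\|\sum_k\|G_k\|_F^2c_kc_k^*\Big\|,$$

$$v_Q^2\ge\Big\|\sum_k\|H_k\|_F^2G_kG_k^*\Big\|\vee\Big\|\sum_k\|G_k\|_F^2H_kH_k^*\Big\| .$$

*Suppose $\lceil\log_2n\rceil\le x\le n/b$. Each of the following holds on $\{\max_i\|\omega_i\|^2\le b\}$, outside an event of probability at most $16np^2e^{-x}$:*

$$\|N\|\le2v_N\sqrt x+\alpha x\sqrt{b/n},\qquad\|Q\|\le10\big(xv_Q+x^2\mu+\alpha\beta x^{3/2}\sqrt{b/n}\big).$$

**Step 5: choice (a).** Take $\tau=\delta/(1280p)$. Write $N_3N_3^*=|J^c|\widehat\Sigma+Q_3$, where $Q_3=\sum_{k\notin J}O_k$. By (5) and Lemma 2.2(i), the expected squared Frobenius norms of $N_1,Q_1,N_2,Q_2,Q_3$ are at most

$$\tau p,\qquad4\tau p,\qquad p^2,\qquad4p^2,\qquad4p^3/\tau .$$

By Markov's inequality, with probability at least $1-\delta$ each squared norm is at most $5/\delta$ times its bound. Then $\|Q_1\|+2\|N_1\|\le4\sqrt{5\tau p/\delta}=1/4$. On $\mathcal E$, each of $\|N_2\|^2$, $\|Q_2\|^2$ and $\|N_3\|^2$ is then at most $Cp^2/\delta$. Now (6) gives (4).

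**Step 6: choice (b).** Take $x=5\ell$ and $\tau=(200x)^{-2}$. The condition on $T$ ensures $x^{3/2}\sqrt{b/n}\le1/200$. By (5), Lemma 2.2(ii) applies with these parameters.

| Matrix | $v_N^2$ or $v_Q^2$ | $\mu$ | $\alpha$ or $\alpha\beta$ |
|---|---|---|---|
| $N_1$ | $\tau$ | | $1$ |
| $Q_1$ | $\tau$ | $\tau$ | $1$ |
| $N_2$ | $p$ | | $\sqrt n$ |
| $Q_2$ | $p$ | $\sqrt{\tau p}$ | $\sqrt n$ |
| $N_3$ | $p/\tau$ | | $\sqrt n$ |

The five exceptional events have total probability at most $80n^3e^{-x}\le\delta$. On the rest of $\mathcal E$, we have $\|Q_1\|+2\|N_1\|\le36/200<1/4$. Since $p\le3b$, the other three norms are at most $C\sqrt b\,x^{3/2}$. Again (6) gives (4). ∎

### 2.3 A corollary: the optimal rate for sub-Gaussian martingale noise

**Framework.** In addition to (M), assume that $\mathbb E[e^{\langle u,w_t\rangle}\mid\mathcal F_{t-1}]\le e^{K^2\|u\|^2/2}$ for all $u$, with $K\ge1$.

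**Corollary 2.3.** *If $T\ge CK^4(d+\ell)\ell^3$, then for every $A$ and $x_0$, with probability at least $1-\delta$,*

$$\|\widehat A-A\|\le CK^2(1+\|A\|)^2\left(\sqrt{\frac{d+\log(1/\delta)}T}+\frac{(d+\ell)\ell^3}T\right).$$

The proof is in Appendix C.2.

**Comparison with literature.** The first term dominates once $T\ge4d\ell^8$. For bounded $K$ and $\|A\|$, it matches the lower bound of Simchowitz et al. (2018), which already holds for stable systems with Gaussian noise (Appendix A). After a nearly linear number of steps, Jordan blocks, repeated explosive eigenvalues and dependence in the noise together cost only a constant factor.

## 3 The minimax rate under heavy-tailed noise

**Framework.** For $q\ge2$, let $\mathcal W(q,\sigma)$ be the class of noises that satisfy (M) and $\mathbb E[\|w_t\|^q\mid\mathcal F_{t-1}]\le\sigma^q$. Necessarily $\sigma^2\ge d$. Put

$$\varepsilon_q=\sigma^2\left(\frac{\log(1/\delta)}T\right)^{1-2/q}.$$

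**Definitions.** Split the trajectory into $m=\lceil4\log(1/\delta)\rceil$ consecutive segments of $\lfloor T/m\rfloor$ steps, and compute $\widehat A$ on each. Around each estimate, consider the smallest operator-norm ball containing more than half of the estimates. Let $\widehat A_{\rm med}$ be an estimate whose ball has the least radius. This is the metric median of Nemirovski and Yudin (1983) and Hsu and Sabato (2016). It does not use $q$, $\sigma$ or $\|A\|$.

Let $r^*$ be the infimum of the radii $r$ for which some estimator has error at most $r$ with probability at least $1-\delta$, for all $\|A\|\le R$, all $x_0$ and all noises in $\mathcal W(q,\sigma)$.

**Main result.** The median estimator is optimal up to a factor that depends only on $R$.

**Theorem 3.1.** *Let $0<\delta\le1/100$.*

*(i) Suppose $2<q\le4$ and $\varepsilon_q\le c$. For every $A$, every $x_0$ and every noise in $\mathcal W(q,\sigma)$, with probability at least $1-\delta$,*

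$$\|\widehat A_{\rm med}-A\|\le C(1+\|A\|)^2\varepsilon_q .$$

*(ii) Suppose $q\ge2$, $d\ge2$ and $\sigma^2\ge4d+2q$, and put $\eta=\min\{1,\varepsilon_q\}/16$. For every estimator, there are a symmetric $A$ with $\|A\|\le1+\eta$ and an i.i.d. noise in $\mathcal W(q,\sigma)$ for which, from $x_0=0$, the error is at least $\eta/2$ with probability greater than $\delta$.*

*Consequently, for $2<q\le4$, $d\ge2$, $\sigma^2\ge8d$ and $R\ge17/16$,*

$$\tfrac1{32}\min\{1,\varepsilon_q\}\ \le\ r^*\ \le\ CR^2\min\{1,\varepsilon_q\}.$$

**Analysis of the bound.** For $q>4$ we have $\mathcal W(q,\sigma)\subset\mathcal W(4,\sigma)$, and the Gaussian lower bound of Appendix A applies. The optimal exponent of $T$ is therefore $\min\{1/2,1-2/q\}$ for every $q>2$. At $q=2$, no estimator is uniformly consistent over the class.

The loss below four moments requires instability, as Appendix B shows. Very little instability is enough, since the hard systems have norm $1+O(\varepsilon_q)$.

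For every $q>2$, we also find the trajectory length at which identification becomes possible.

**Corollary 3.2.** *Let the noise belong to $\mathcal W(q,\sigma)$ with $q>2$, and put $b=3\sigma^2(T/\delta)^{2/q}$. If $T\ge Cb\ell^3$, then with probability at least $1-3\delta$,*

$$\|\widehat A-A\|\le C(1+\|A\|)^2\sqrt{b\ell^3/T}.$$

The proof is in Appendix C.3. For fixed $q$, $\delta$ and $R$, any fixed accuracy is reached after $\sigma^{2q/(q-2)}$ steps, up to logarithms. By Theorem 3.1(ii), an accuracy below $1/32$ requires that many. When $\sigma^2$ is of order $d$, this length is $d^{q/(q-2)}$.

**Comparison with literature.** Kanakeri and Mitra (2025) use four moments and independent restarts. Theorem 3.1 uses one trajectory and covers dependent noise with fewer moments.

Our lower bound combines two known phenomena. A rare atom can change a moment without appearing in the sample, as in Devroye et al. (2016). A repeated explosive root $\rho$ creates a random direction that behaves like a stable autoregression with coefficient $1/\rho$ (Nielsen, 2008; Phillips and Magdalinos, 2013). Those works show that this direction misleads least squares. We show that, together with a rare atom, it misleads every estimator.

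### 3.1 Proof of Theorem 3.1

**Upper bound.** Consider one segment with $n$ blocks, and put $\gamma=\sigma^2n^{2/q-1}$. By Minkowski's inequality, the $L^{q/2}$ norm of $\|\omega_i\omega_i^\top-I\|_F$ is at most $3\sigma^2+\sqrt{3d}\le5\sigma^2$. The martingale moment inequality of Appendix A, with exponent $q/2\in(1,2]$, gives $\mathbb E\Delta\le C\gamma$.

Since $q\le4$ and $\sigma^2\ge d$, we also have $d^2/n\le\gamma^2$. If $\gamma$ is below a small absolute constant, Markov's inequality and Theorem 2.1(a) at level $1/20$ give

$$\|\widehat A-A\|\le r:=C(1+\|A\|)^2\gamma$$

with probability at least $0.9$.

The assumptions are preserved by conditioning on any event determined before the segment starts. So each segment fails with conditional probability at most $0.1$ given the earlier ones. By the Azuma–Hoeffding inequality, more than half of the segments succeed with probability at least $1-e^{-0.32m}\ge1-\delta$.

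In that case every successful estimate has a ball of radius at most $2r$. The ball around $\widehat A_{\rm med}$ then has radius at most $2r$ and contains a successful estimate. Hence $\|\widehat A_{\rm med}-A\|\le3r$.

Finally, $\varepsilon_q\le c$ implies $\log(1/\delta)/T\le c^2$. Thus $n=\lfloor T/(3m)\rfloor\ge T/(30\log(1/\delta))$, and $\gamma\le\sqrt{30}\,\varepsilon_q$. This proves (i).

**Lower bound: the instances.** Put

$$\rho=(1-\eta)^{-1/2}\le1+\eta,\qquad\nu=\min\Big\{\frac12,\frac{\log(1/\delta)}{4T}\Big\}.$$

Let $\mathbb P_0$ be the law of the trajectory for $A_0=\rho I$ with standard Gaussian noise. For a unit vector $u$ in the span of the first two coordinates, let $\mathbb P_u$ be its law for

$$A_u=\rho I-(\rho-\rho^{-1})uu^\top,\qquad w_t=(I-\eta uu^\top)^{1/2}g_t+\sqrt{\eta/\nu}\;\iota_t\,u .$$

Here the $g_t$ are standard Gaussian vectors, $\iota_t$ equals $\pm1$ with probability $\nu/2$ each and $0$ otherwise, and all these variables are independent. We have $\|A_u-A_0\|=\eta\rho\ge\eta$.

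Each noise is centred with covariance $I$. For the moment bound, use $\mathbb E\|g_t\|^{2k}=\prod_{j<k}(d+2j)\le(d+k-1)^k$ with $k=\lceil q/2\rceil$. The Gaussian part then has $L^q$ norm at most $\sqrt{d+q/2}\le\sigma/2$.

The squared $L^q$ norm of the jump is $\eta\nu^{2/q-1}$. This is at most $1/8$ if $\nu=1/2$, and at most $4^{1-2/q}\sigma^2/16$ otherwise. In both cases it is at most $\sigma^2/4$, so every noise belongs to $\mathcal W(q,\sigma)$.

**Lower bound: the likelihood ratio.** Let $\mathbb Q_u$ be the law of the trajectory under the instance $u$, conditioned on the absence of jumps. Since $(1-\nu)^T\ge e^{-2\nu T}\ge\sqrt\delta$, we have $\mathbb P_u\ge\sqrt\delta\,\mathbb Q_u$.

The components orthogonal to $u$ have the same law under $\mathbb Q_u$ and $\mathbb P_0$, and are independent of $a_t=\langle u,x_t\rangle$. With $\varphi$ the standard normal density, the transition density of $a_t$ is $\rho\,\varphi(\rho a_t-a_{t-1})$ under $\mathbb Q_u$ and $\varphi(a_t-\rho a_{t-1})$ under $\mathbb P_0$. The identity

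$$(\rho a_t-a_{t-1})^2-(a_t-\rho a_{t-1})^2=(\rho^2-1)(a_t^2-a_{t-1}^2)$$

makes the likelihood ratio telescope:

$$\frac{d\mathbb Q_u}{d\mathbb P_0}=\rho^T\exp\Big(-\frac{\rho^2-1}2\langle u,x_T\rangle^2\Big).$$

Let $s^2=(\rho^2-1)(x_{T,1}^2+x_{T,2}^2)$. Under $\mathbb P_0$, $s^2$ has the law of $(\rho^{2T}-1)\chi_2^2$. Hence $\mathbb P_0(s>2\rho^T)\le e^{-2}$.

Let $\overline{\mathbb Q}$ be the average of $\mathbb Q_u$ over uniform $u$, and let $\vartheta$ be a uniform angle. On $\{s\le2\rho^T\}$,

$$\frac{d\overline{\mathbb Q}}{d\mathbb P_0}=\rho^T\,\mathbb E_\vartheta e^{-s^2\sin^2\vartheta/2}\ge\rho^Te^{-1/2}\,\mathbb P\big(|\sin\vartheta|\le\tfrac12\rho^{-T}\big)\ge\frac{e^{-1/2}}\pi\ge\frac16 .$$

**Lower bound: conclusion.** Let $E$ be the event that the estimate is at distance less than $\eta/2$ from $A_0$. If $\mathbb P_0(E^c)>\delta$, the instance $A_0$ proves (ii). Otherwise

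$$\overline{\mathbb Q}(E)\ge\frac{1-\delta-e^{-2}}6>\frac18 .$$

Some $u$ then has $\mathbb P_u(E)\ge\sqrt\delta/8>\delta$. On $E$ the estimate is at distance at least $\eta/2$ from $A_u$, which proves (ii).

The bounds on $r^*$ follow from (i) and (ii), using the zero estimator when $\varepsilon_q>c$. ∎

**About the known covariance.** The laws $\mathbb Q_u$ come from Gaussian noise with covariance $I-\eta uu^\top$. The same argument therefore shows that an uncertainty $\eta$ in the covariance forces an error $\eta/2$, for every $T$.

## 4 Application to asymptotics that are uniform in the eigenvalues

The limit law of least squares changes abruptly when an eigenvalue crosses the unit circle. Theorem 2.1 shows that the limit law of $\widehat A$ does not.

**Framework.** Fix $d$, $R$ and a centred law with covariance $I_d$. The $w_t$ are i.i.d. with this law. The matrix $A_T$ and the initial state may depend on $T$, with $\|A_T\|\le R$.

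**Theorem 4.1.** *We have $\|\widehat A-A_T\|\to0$ in probability. Suppose also that $\mathbb E\|w_1\|^4<\infty$ and $A_T\to A$. Then*

$$\sqrt n\,(\widehat A-A_T)\ \Longrightarrow\ [L^\top\mathcal GL]_{21},$$

*where $L$ is built from $A$, and $\mathcal G$ is a centred Gaussian matrix with the covariance of $\omega_1\omega_1^\top$.*

The proof is in Appendix C.4. Finite variance thus suffices for consistency under each fixed noise law, although Theorem 3.1 excludes a rate common to all such laws.

Uniform inference has been developed for scalar autoregressions by Mikusheva (2007) and Magdalinos and Petrova (2022). Theorem 4.1 allows any dimension, any Jordan structure and repeated explosive roots. The price is the rate $\sqrt T$, even where least squares is faster.

## 5 Conclusion

Every linear system driven by martingale noise of known covariance can be identified from one trajectory about as accurately as the empirical covariance of its noise concentrates. Under a $q$-th moment bound with $2<q\le4$, this gives the minimax rate up to a factor depending on the norm bound $R$. Under sub-Gaussian tails, it gives the optimal rate after a nearly linear number of steps.

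We have not shown that the factor $(1+\|A\|)^2$ or the logarithms in Corollary 2.3 are necessary. For $4<q<\infty$, we determine the exponent of $T$ and the length needed for constant accuracy, but not the full joint dependence on $d$ and $T$.

## A Background results

**Lieb's theorem** (Lieb, 1973). For Hermitian $H$, the map $X\mapsto\operatorname{Tr}\exp(H+\log X)$ is concave on positive definite matrices.

**Ville's inequality.** A nonnegative supermartingale satisfies $\mathbb P(\sup_j\Phi_j\ge a)\le\mathbb E\Phi_0/a$ for all $a>0$.

**Martingale moment inequality.** For martingale differences $\xi_i$ in a Hilbert space and $1\le r\le2$,

$$\mathbb E\Big\|\sum_i\xi_i\Big\|^r\le C\sum_i\mathbb E\|\xi_i\|^r .$$

This follows from the Burkholder–Davis–Gundy inequality and $(\sum_i\|\xi_i\|^2)^{r/2}\le\sum_i\|\xi_i\|^r$.

**Gaussian lower bound** (Simchowitz et al., 2018, Theorem 2.3, with scale $1/2$). Let $d\ge2$ and $\delta<1/4$, and let the noise be standard Gaussian. For every estimator there is an orthogonal matrix $O$ such that, for $A=O/2$, the error is at least $c\min\{1,\sqrt{(d+\log(1/\delta))/T}\}$ with probability at least $\delta$.

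## B Comparison with non-expanding systems

The following statement uses standard arguments (Lai and Wei, 1982; Sarkar and Rakhlin, 2019). We include it so that the comparison with Theorem 3.1 is made over the same noise class.

**Proposition B.1.** *Fix $d$, $q>2$, $\sigma$ and $\delta$. For all large $T$, uniformly over $\|A\|\le1$ and $\mathcal W(q,\sigma)$ with $x_0=0$, ridge regression has error at most $Cd\sqrt{\log T/(\delta T)}$ with probability at least $1-\delta$.*

*Proof.* Define

$$V_t=I+\sum_{s\le t}x_{s-1}x_{s-1}^\top,\qquad M_t=\sum_{s\le t}x_{s-1}w_s^\top,\qquad\Psi_t=\operatorname{Tr}(M_t^\top V_t^{-1}M_t).$$

Since $V_t$ is predictable and increasing,

$$\mathbb E[\Psi_t\mid\mathcal F_{t-1}]\le\Psi_{t-1}+d\,x_{t-1}^\top V_t^{-1}x_{t-1}\le\Psi_{t-1}+d\log\frac{\det V_t}{\det V_{t-1}} .$$

We have $\mathbb E\|x_t\|^2\le td$. Jensen's inequality then gives $\mathbb E\Psi_t\le d^2\log(1+T^2)$ for $t\le T$.

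Expanding (1) and completing the square gives

$$V_T=I+A(V_{T-1}-I)A^\top+AM_{T-1}+M_{T-1}^\top A^\top+\sum_{s<T}w_sw_s^\top\succeq\sum_{s<T}w_sw_s^\top-\Psi_{T-1}I .$$

By the moment inequality of Appendix A, $T^{-1}\sum_{s<T}w_sw_s^\top\to I$ in probability, uniformly over the class. So for large $T$, with probability at least $1-\delta$, we have both $V_T\succeq TI/4$ and $\Psi_T\le Cd^2\log T/\delta$.

The estimator $(\sum_tx_tx_{t-1}^\top)V_T^{-1}$ has error $(M_T^\top-A)V_T^{-1}$. On this event its norm is at most $2\sqrt{\Psi_T/T}+4/T$. ∎

## C Proofs

### C.1 Proof of Lemma 2.2

We bound the quadratic form by applying a linear matrix inequality twice, as Haagerup and Pisier (1993) and Bandeira et al. (2025) do for chaoses of independent variables. Let $\mathcal B=\{\max_i\|\omega_i\|^2\le b\}$, and let $\omega_{ia}$ be the coordinates of $\omega_i$. We repeatedly use $\sum_{i=1}^n(\zeta_k/\zeta_l)^i=n\mathbf 1_{k=l}$.

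**The linear form.** Write $N=\sum_{i,a}\omega_{ia}K_{ia}$, where $K_{ia}=n^{-1/2}\sum_k\zeta_k^{-i}G_ke_ac_k^*$. Its predictable variations are

$$\sum_{i,a}K_{ia}K_{ia}^*=\sum_k\|c_k\|^2G_kG_k^*,\qquad\sum_{i,a}K_{ia}^*K_{ia}=\sum_k\|G_k\|_F^2c_kc_k^* .$$

Taking the trace proves (i) for $N$.

The $i$-th increment has norm at most

$$n^{-1/2}\|\omega_i\|\,\Big\|\sum_kG_kG_k^*\Big\|^{1/2}\Big\|\sum_kc_kc_k^*\Big\|^{1/2},$$

which is at most $\alpha\sqrt{b/n}$ on $\mathcal B$. Lemma 1.2 proves (ii) for $N$ and for all its partial sums over $i$, with exceptional probability at most $(p+n)e^{-x}$.

**Decomposition of the quadratic form.** For $u\in\mathbb R^p$, define the $p\times n$ matrices

$$X_i(u)=n^{-1/2}\sum_k\zeta_k^{-i}G_ku\,e_k^\top,\qquad X_j'(u)=n^{-1/2}\sum_k\zeta_k^{-j}H_ku\,e_k^\top .$$

They satisfy

$$\|X_i(u)\|\le\frac{\alpha\|u\|}{\sqrt n},\quad\sum_{i,a}X_i(e_a)X_i(e_a)^*=\sum_kG_kG_k^*,\quad\sum_{i,a}X_i(e_a)^*X_i(e_a)=\operatorname{diag}(\|G_k\|_F^2),\tag{8}$$

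and likewise for $X'$ with $H_k$ and $\beta$.

Put $K_{ia,jc}=X_i(e_a)X_j'(e_c)^*$. Then

$$Q=\sum_{i\ne j}\sum_{a,c}\omega_{ia}\omega_{jc}K_{ia,jc}.$$

Let $Q^<$ be the part with $j<i$. The adjoint of the other part has the same form with $G$ and $H$ exchanged. The hypotheses are symmetric in $G$ and $H$, so it suffices to bound $Q^<$ and double the result.

Summing over all four indices and using (8),

$$\sum KK^*=\sum_k\|H_k\|_F^2G_kG_k^*,\qquad\sum K^*K=\sum_k\|G_k\|_F^2H_kH_k^*.\tag{9}$$

By (M), the products $\omega_{ia}\omega_{jc}$ with $j<i$ are orthonormal in $L^2$, as one sees by conditioning on the past of the largest time index. Thus $\mathbb E\|Q^<\|_F^2\le\operatorname{Tr}\sum KK^*$, which proves (i).

**Two block matrices.** Let $\mathbf K$ have the block $K_{ia,jc}$ in block row $(i,a)$ and block column $(j,c)$. Let $\mathbf K'$ have the same block in block row $(j,c)$ and block column $(i,a)$. The vectors $\phi_k=(n^{-1/2}\zeta_k^{-i})_i$ are orthonormal, and

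$$\mathbf K=\sum_k\phi_k\phi_k^*\otimes\Big[\sum_{a,c}e_ae_c^\top\otimes G_ke_a(H_ke_c)^*\Big].$$

The bracket has Frobenius norm $\|G_k\|_F\|H_k\|_F$, so $\|\mathbf K\|\le\mu$. Replacing $\phi_k$ by its conjugate and $e_ae_c^\top$ by its transpose gives $\|\mathbf K'\|\le\mu$.

Let $\mathbf K_<$ and $\mathbf K'_<$ keep only the blocks with $j<i$. Group these pairs by the first binary digit at which $i-1$ and $j-1$ differ. There are at most $\lceil\log_2n\rceil$ groups. Each is a union of rectangles with disjoint rows and disjoint columns, so it contributes norm at most $\mu$. This is the triangular truncation bound of Kwapień and Pełczyński (1970), and it gives

$$\|\mathbf K_<\|\vee\|\mathbf K'_<\|\le x\mu.\tag{10}$$

**The predictable variations.** Write $Q^<=\sum_iD_i$, where

$$D_i=\sum_a\omega_{ia}W_{ia},\qquad W_{ia}=\sum_{j<i}\sum_c\omega_{jc}K_{ia,jc}.$$

Let $W^{\rm v}$ and $W^{\rm h}$ be the vertical and horizontal concatenations of the $W_{ia}$. The two predictable variations of $Q^<$ have norms $\|W^{\rm v}\|^2$ and $\|W^{\rm h}\|^2$.

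Both concatenations are linear in the noise, so they are themselves martingale sums over $j$, with deterministic predictable variations:

- those of $W^{\rm v}$ are $\sum_{j<i}K^*K$ and $\mathbf K_<\mathbf K_<^*$;
- those of $W^{\rm h}$ are $\sum_{j<i}KK^*$ and $(\mathbf K'_<)^*\mathbf K'_<$.

By (9) and (10), all four have norm at most $(v_Q+x\mu)^2$.

The $j$-th increment of either sum is a concatenation of the matrices $X_i(e_a)X_j'(\omega_j)^*$ with $i>j$. By (8), its norm is at most $\alpha\|X_j'(\omega_j)\|$, which is at most $\alpha\beta\sqrt{b/n}$ on $\mathcal B$. Outside two exceptional events, Lemma 1.2 therefore gives on $\mathcal B$

$$\|W^{\rm v}\|\vee\|W^{\rm h}\|\le\bar v:=2(v_Q+x\mu)\sqrt x+\alpha\beta x\sqrt{b/n}.$$

**The increments.** We have $D_i=X_i(\omega_i)\big(\sum_{j<i}X_j'(\omega_j)\big)^*$. Apply the bound for the linear form with $H_k$ in place of $G_k$ and $c_k=e_k$. Outside a third exceptional event, on $\mathcal B$,

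$$\max_i\Big\|\sum_{j<i}X_j'(\omega_j)\Big\|\le2\beta\sqrt x+\beta x\sqrt{b/n}\le3\beta\sqrt x .$$

Hence $\max_i\|D_i\|\le\bar\varrho:=3\alpha\beta\sqrt{xb/n}$.

**Conclusion.** Apply Lemma 1.2 to $(D_i)$ with parameters $\bar v$ and $\bar\varrho$. Outside a fourth exceptional event, on $\mathcal B$,

$$\|Q^<\|\le4xv_Q+4x^2\mu+5\alpha\beta x^{3/2}\sqrt{b/n}.$$

In each of the four applications, the two matrix dimensions sum to at most $2np^2$. Accounting for both halves of $Q$ gives the stated bound, with exceptional probability at most $16np^2e^{-x}$. ∎

### C.2 Proof of Corollary 2.3

By successive conditioning, $\omega_i$ is conditionally $K$-sub-Gaussian. For a unit vector $u$, the variable $\langle u,\omega_i\rangle^2-1$ is then conditionally centred, with moment generating function at most $\exp(CK^4\lambda^2)$ for $|\lambda|\le c/K^2$.

Chernoff's bound and a union bound over a $1/4$-net of size $9^p$ give, with probability at least $1-\delta/3$,

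$$\Delta\le CK^2\left(\sqrt{\frac{d+\log(1/\delta)}n}+\frac{d+\log(1/\delta)}n\right).$$

The same net and a union bound over $i$ give $\max_i\|\omega_i\|^2\le b:=CK^2(d+\ell)$ with probability at least $1-\delta/3$.

The assumption on $T$ makes the bound on $\Delta$ at most $1/4$ and ensures $T\ge Cb\ell^3$. Theorem 2.1(b) at level $\delta/3$ concludes. ∎

### C.3 Proof of Corollary 3.2

Minkowski's inequality gives $\mathbb E_{i-1}\|\omega_i\|^q\le(3\sigma^2)^{q/2}$. Hence $\max_i\|\omega_i\|^2\le b$ with probability at least $1-\delta$.

Let $P_i=\omega_i\omega_i^\top\mathbf 1\{\|\omega_i\|^2\le b\}$. Then

$$\|I-\mathbb E_{i-1}P_i\|\le b^{1-q/2}(3\sigma^2)^{q/2}=b\delta/T .$$

The differences $P_i-\mathbb E_{i-1}P_i$ have norm at most $b$ and conditional second moment at most $bI$. Apply Lemma 1.2 with $v^2=nb$, $\varrho=b$ and $x=\ell\ge\log(2p/\delta)$. With probability at least $1-2\delta$, we obtain both $\max_i\|\omega_i\|^2\le b$ and

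$$\Delta\le C\sqrt{b\ell/T}\le1/4 .$$

Theorem 2.1(b) concludes, since $b\ell^3/T\le1$. ∎

### C.4 Proof of Theorem 4.1

The law of $\widehat\Sigma$ does not depend on $A_T$ or on the initial state, and $\Delta\to0$ by the law of large numbers. Theorem 2.1(a) with $\delta=T^{-1/4}$ gives $\|\widehat A-A^\circ\|=O(T^{-3/4})$ with probability tending to one. Since $\|A^\circ-A_T\|\le\frac43(1+R)^2\Delta$ when $\Delta\le1/4$, consistency follows.

Under a fourth moment, the central limit theorem gives $\sqrt n(\widehat\Sigma-I)\Rightarrow\mathcal G$. Let $L_T$ be built from $A_T$. Expanding $\widehat\Sigma^{-1}=I-(\widehat\Sigma-I)+O(\Delta^2)$ gives

$$\sqrt n\,(\widehat A-A_T)=\big[L_T^\top\sqrt n(\widehat\Sigma-I)L_T\big]_{21}+o_{\mathbb P}(1).$$

As $L_T\to L$, Slutsky's lemma concludes. ∎
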